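# When does stochastic coordinate descent with a coupling constraint find the optimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise coordinate descent preserves a linear constraint by moving two variables at a time. It is known to tolerate a separable nonsmooth term, and it is known to tolerate unbiased gradient noise. We ask whether it tolerates both at once. For a sum constraint and additive finite-sum noise, the answer is exact. The method converges for every objective if and only if (i) the pair probabilities have product form and (ii) the noise difference has the same law on every pair. Otherwise it can have a bias that survives vanishing step sizes. On the simplex with $b$ coordinates, uniform pairs and total noise variance $\sigma^2$, the worst limiting error is $\Theta(\sigma\sqrt b)$. We also give a feasible pairwise method without this bias. It converges at rate $\tilde O(K^{-1/2})$ for several linear constraints, block-separable nonsmooth terms and any connected communication graph.

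## 1 INTRODUCTION

Coordinate descent (CD) is attractive at large scale because each step touches few variables. When a linear constraint couples the variables, at least two must move together. This leads to pairwise methods for

$$\min_x\ F(x):=f(x)+\sum_{i=1}^b h_i(x_i)\quad\text{s.t.}\quad Ax=c, \tag{1}$$

where $f$ is smooth and convex and each $h_i$ is convex. Necoara, Nesterov and Glineur [2] analyzed random pairs for $h\equiv0$, and Necoara and Patrascu [3] added a proximal step for $h\not\equiv0$.

Reddi, Hefny, Downey, Dubey and Sra [1] proposed a stochastic version for finite sums $f=\frac1N\sum_l f_l$. It draws a pair and a summand, and applies the proximal pair update to that summand. The algorithm is defined for general $h$, but its $O(K^{-1/4})$ guarantee after $K$ steps is proved only for $h\equiv0$. Where does it converge when $h\not\equiv0$?

One expects the optimum, because any two of the three ingredients are compatible: coupling and nonsmoothness [1, 3], coupling and noise [1], and nonsmoothness and noise [5]. The three together are not.

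**Example.** On the simplex in $\mathbb R^3$, let $f(x)=x_2+9x_3$ be the average of $f_1=f+18x_1$ and $f_2=f_3=f-9x_1$. The minimizer is $(1,0,0)$. With uniform pairs and step sizes proportional to $k^{-\beta}$, for any $0<\beta\le1$, the iterates converge almost surely to $(0,1,0)$.

The cause is the third coordinate. At step size $\alpha$ it holds only $O(\alpha)$ mass. However, noise keeps filling it from coordinate 1, and it drains partly into coordinate 2. This flow is of order $\alpha$ per iteration, like the gradient step, so reducing $\alpha$ does not help.

**Contributions.**

- A necessary and sufficient condition, on the pair probabilities and the noise, for the stochastic method of [1] to solve every sum-constrained problem (Theorem 1).
- An $O(K^{-1/3})$ rate under that condition, with $h\not\equiv0$ and state-dependent noise (Theorem 2).
- Bounds on the worst limiting error that match up to a constant (Theorem 3).
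- A feasible pairwise method that needs no such condition and has a nearly optimal rate in $K$ (Theorem 4).

Table 1 compares the guarantees. Complete proofs are in the appendix.

| Paper | Coupling | Nonsmooth | Stochastic | Feasible iterates | Rate |
|---|---|---|---|---|---|
| [1, 3], composite | yes | yes | no | yes | $K^{-1}$ |
| [1], stochastic | yes | no | yes | yes | $K^{-1/4}$ |
| [5] | no | yes | yes | yes | $K^{-1/2}$ |
| [6] | yes | yes | yes | no | $K^{-1/2}$ |
| Theorem 2 | sum | yes | under (P), (N) | yes | $K^{-1/3}$ |
| Theorem 4 | yes | yes | yes | yes | $K^{-1/2}\log^{1/4}K$ |

*Table 1: Guarantees for randomized CD on convex problems. Conditions (P) and (N) are defined in Section 4.*

**Additional related work.** The stochastic primal-dual methods of [6, 7] satisfy the coupling constraint only in the limit. The distributed methods of [8] keep it satisfied but use exact information. It is known that a nonlinear map can turn centered noise into bias, as with gradient clipping [9] or sampled constraints [10]. Here the constraints are exact, and ordinary projected stochastic gradient descent converges on the same instances. That method also fails to settle on the active constraints [11]. We show that with pair updates this can change the limit.

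Our proofs borrow the Moreau envelope potential of [12], the stationary queue of Loynes [13], and the conformal decomposition used in [3, 4]. The modified method combines constraint tightening and penalization [14, 15] with the Laplacian norm of [1, 2].

## 2 PRELIMINARIES

Except in Sections 3.2 and 4.3, the blocks are scalars and the constraint is $\sum_i x_i=c$. Let $X$ be the set of points of $\operatorname{dom}h$ that satisfy the constraint. Write $F^*$ for the optimal value, $\Delta(x)=F(x)-F^*$, and $\bar x^K=\frac1K\sum_{k<K}x^k$. Expectation given the past of iteration $k$ is $\mathbb E_k$.

**Assumption 1.** The set $X$ is nonempty and compact, with diameter $R$. The gradient of $f$ is $L$-Lipschitz, with $L>0$. Each $h_i$ is convex and Lipschitz on its domain, which is a closed interval. On $X$ we have $|\nabla_if|+\operatorname{Lip}(h_i)\le M$ for all $i$.

**Assumption 2.** Iteration $k$ observes $\nabla f(x^k)+\xi^k$, where $\mathbb E_k\xi^k=0$ and $\mathbb E_k\|\xi^k\|^2\le\sigma^2$. It draws the unordered pair $\{i,j\}$ with probability $p_{ij}$, independently of $\xi^k$ and of the past.

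The pairs with $p_{ij}>0$ form the communication graph. We call the noise *additive* if the $\xi^k$ are i.i.d., independent of the pairs, and take finitely many values. This covers the finite sums with $f_l(x)=f(x)+\langle\xi_{(l)},x\rangle$.

## 3 ALGORITHM

### 3.1 Stochastic Composite Minimization

Algorithm 1 is the stochastic method of [1] for a sum constraint. As in the analysis there, all pairs share one Lipschitz constant, which we absorb into the step size. We take

$$\alpha_k=\alpha_0(k+1)^{-\beta},\qquad \alpha_0>0,\quad 0<\beta\le1 .$$

> **Algorithm 1.** Choose $x^0\in X$. For $k\ge0$:
> 1. Draw $\{i,j\}$ and observe entries $i,j$ of $\tilde g=\nabla f(x^k)+\xi^k$.
> 2. Let $u_{ij}$ minimize $(\tilde g_i-\tilde g_j)u+u^2/\alpha_k+h_i(x_i^k+u)+h_j(x_j^k-u)$.
> 3. Set $x^{k+1}=x^k+u_{ij}(e_i-e_j)$.

### 3.2 Minimization with a Margin

Now let the blocks and $A=[A_1,\dots,A_b]$ be general, and let $\mathcal C=\operatorname{dom}h$. Let $P_{ij}$ be the orthogonal projector onto the vectors of $\ker A$ supported on blocks $i,j$. Shrink the domain toward $x^0$, and measure the excess over the smaller set:

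$$\mathcal C_\varepsilon=x^0+(1-\varepsilon)(\mathcal C-x^0),\qquad \rho(x)=x-\operatorname{proj}_{\mathcal C_\varepsilon}(x).$$

Since $\mathcal C_\varepsilon$ is a product set, $\rho$ is computed block by block.

> **Algorithm 2.** For $k=0,\dots,K-1$:
> 1. Draw $\{i,j\}$ and observe blocks $i,j$ of a stochastic subgradient $\tilde g$ of $F$ at $x^k$.
> 2. Set $y^k=x^k-P_{ij}\big(\alpha\tilde g+\rho(x^k)\big)$.
> 3. Set $x^{k+1}=y^k$ if $y^k\in\mathcal C$, and $x^{k+1}=x^k$ otherwise.

Each step changes two blocks, and every iterate is feasible. Step 2 is affine in the noise, and we will show that step 3 rarely rejects.

## 4 CONVERGENCE ANALYSIS

Two conditions govern Algorithm 1.

- **(P)** There are $\pi_1,\dots,\pi_b>0$ with $p_{ij}=\pi_i\pi_j$ for all $i\ne j$.
- **(N)** Given the past, $\xi_i^k-\xi_j^k$ has the same law for all ordered pairs $i\neq j$.

Uniform sampling on a clique satisfies (P). Noise with exchangeable coordinates satisfies (N).

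### 4.1 When the method converges

**Theorem 1.** *Let $b\ge3$, and let the noise be additive and not almost surely a multiple of $(1,\dots,1)$. Run Algorithm 1.*

1. *If (P) and (N) hold, then $F(x^k)\to F^*$ almost surely for every problem satisfying Assumption 1.*
2. *If either fails, there is a convex quadratic on a face of the simplex, with a unique minimizer $x^*$, such that $\Pr[F(x^k)\to F^*]=0$ for every $x^0\ne x^*$.*

Equal variances are therefore not enough: the whole laws must agree. Noise that is i.i.d. across coordinates is not enough either, unless the pair probabilities factor.

*Proof sketch.* Part 1 follows from the inequality behind Theorem 2. For part 2, suppose that $x^k\to x^*$. A coordinate whose bound is active at $x^*$, measured in units of $\alpha_k$, then behaves like a queue. Unequal noise laws drive a net flow through one such queue, and non-product probabilities drive one through two queues in series. A linear function of $x^k$ must then diverge, which is impossible. ∎

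**Theorem 2.** *Suppose Assumptions 1 and 2, (P) and (N) hold, and let $\beta=2/3$. Put*

$$\bar\pi=\sum_i\pi_i,\qquad C=3b\bar\pi^2L(2M^2+\sigma^2),\qquad D=\frac{R}{\min_i\pi_i}+\frac{M\sqrt b}{2\bar\pi L}.$$

*Then, for all $K\ge1$, Algorithm 1 satisfies*

$$\mathbb E[F(\bar x^K)]-F^*\le\frac32\Big(\frac{4D^2}{\alpha_0}+C\alpha_0^2\Big)K^{-1/3}.$$

Here the noise may be unbounded and may depend on $x^k$.

*Proof sketch.* We compare the exchange between $i$ and $j$ with an exchange between $j$ and a fictitious partner of constant marginal cost. By (N), the mean of the latter does not depend on $i$. By (P) and the sum constraint, these terms cancel over $i$, except for one that gives descent of a Moreau envelope. ∎

### 4.2 Size of the bias

**Theorem 3.** *Run Algorithm 1 with uniform pairs.*

1. *Under Assumptions 1 and 2, $\limsup_k\mathbb E[F(x^k)]-F^*\le\sigma R\sqrt{b/2}$. On the simplex this bound is $\sigma\sqrt b$.*
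2. *For every $b\ge3$ and $\sigma>0$, there are a linear objective on the simplex and an additive noise with $\mathbb E\|\xi\|^2=\sigma^2$ such that, from every starting point, almost surely*
$$F(x^k)-F^*\longrightarrow \tfrac1{18}\,\sigma\sqrt{b-1}.$$

For comparison, exactly minimizing a *single* sampled function $F+\langle\xi,\cdot\rangle$ gives expected error at most $\sigma R$. With infinitely many fresh samples, Algorithm 1 can be worse than this by a factor of order $\sqrt b$.

### 4.3 Removing the bias

We return to the setting of Section 3.2. Let $\mu$ be the least eigenvalue of $\bar P=\sum_{i<j}p_{ij}P_{ij}$ on $\ker A$. If the graph is connected and each $A_i$ has full row rank, as in [1], then $\mu>0$. Indeed, eliminating the leaves of a spanning tree writes any vector of $\ker A$ as a sum of pair moves. For a sum constraint with uniform pairs, $\mu=1/(b-1)$.

**Theorem 4.** *Let $F$ be closed and convex, let $\mathcal C$ be closed, and let $X$ have finite diameter $R$. Suppose that $\mu>0$, that $x^0\in X$, and that $\mathcal C$ contains the ball of radius $r>0$ about $x^0$. Suppose that $\tilde g$ is independent of the pair, with $\mathbb E_k\tilde g\in\partial F(x^k)$ and $\|\tilde g\|\le M$. Set*

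$$\Lambda=1+\frac{R^2}{r^2}\sqrt{2\mu\ln(2K^2)},\qquad \alpha=\frac{R}{2M\sqrt{\Lambda K}},\qquad \varepsilon=\frac{\Lambda-1}{\mu\sqrt{\Lambda K}} .$$

*If $K$ is large enough that $\varepsilon\le\frac12$, then Algorithm 2 satisfies*

$$\mathbb E[F(\bar x^K)]-F^*\le\frac{2MR}{\mu}\sqrt{\frac\Lambda K}+\frac{MR}K .$$

The dependence on $K$ is within a factor $\log^{1/4}K$ of the lower bound for stochastic convex optimization [16]. Unlike the nonsmooth analysis of [1], the theorem requires neither a clique, nor a sum constraint, nor separability of $h$ within blocks.

## 5 APPLICATIONS

**Portfolio selection.** Minimize $\frac12x^\top\Sigma x-\langle\bar r,x\rangle$ on the simplex, replacing the mean return $\bar r$ by one sampled scenario per step. The noise is additive. Condition (N) asks that the centered return spread have the same law for every two assets, which real data will rarely satisfy.

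**Support vector machines with injected noise.** After multiplying each dual variable by its label, the SVM dual has a sum constraint and bounds. Adding centered i.i.d. noise to the partial derivatives satisfies (N), so Theorem 2 applies with uniform pairs. Drawing one index with weights $w_i$ and its partner uniformly gives $p_{ij}\propto w_i+w_j$ instead. This violates (P) whenever $w_1\ne w_2$ and $w_3\ne w_4$.

**Resource allocation on networks.** Every graph other than the clique violates (P). Theorem 4 covers such networks with noisy marginal costs, and keeps all capacity and budget constraints satisfied throughout.

## 6 DISCUSSION AND FUTURE WORK

Unbiased gradients and vanishing step sizes do not suffice for proximal pair updates. Convergence on all problems requires a symmetry of both the sampling and the noise, and a margin removes that requirement.

Three questions remain. We proved necessity only for finitely supported additive noise and a step size common to all pairs, and it would be useful to lift both restrictions. We do not know whether the exponent $1/3$ in Theorem 2 is tight. Finally, Theorem 4 needs a point in the interior of $\operatorname{dom}h$, and we do not know how far this can be weakened.

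# Appendix

## A Proof of Theorem 2

**Lemma 5.** *Let $\phi,\psi$ be closed convex functions on $\mathbb R$ whose domains meet, with $\psi$ strongly convex, and let $t\in\partial\phi(-z)$. If $u$ minimizes $\phi+\psi$ and $w$ minimizes $v\mapsto tv+\psi(v)$, then $zu\le zw+w^2/4$.*

*Proof.* The function $\phi(v)-tv$ is minimized at $-z$, and $tv+\psi(v)$ is minimized only at $w$. The minimizer of their sum therefore lies between $-z$ and $w$. Hence $(u+z)(u-w)\le0$, which gives $zu\le zw+u(w-u)\le zw+w^2/4$. ∎

**The potential.** Let $\langle y,z\rangle_\pi=\sum_iy_iz_i/\pi_i$ and $\eta=1/(2\bar\pi L)$. For $x\in X$ define

$$V(x)=\min_{y\in X}\Big\{\Delta(y)+\frac1{2\eta}\|x-y\|_\pi^2\Big\},$$

so that $0\le V\le\Delta$. Fix $x=x^k$ and $\alpha=\alpha_k$. Let $\hat x$ be the minimizer, and put

$$z=x-\hat x,\quad g=\nabla f(x),\quad \epsilon=g-\nabla f(\hat x),\quad d=x^{k+1}-x,\quad B=2M^2+\sigma^2 .$$

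Note that $\sum_iz_i=0$ and $\sum_i|z_i\epsilon_i|\le L\|z\|^2$. We claim that

$$\mathbb E_k\langle z,d\rangle_\pi\le-\frac{\alpha}{4\eta}\|z\|^2+b\bar\pi B\alpha^2. \tag{2}$$

This is trivial if $z=0$, so suppose $z\neq0$.

Each $h_i$ is a finite convex function plus the indicator of an interval, so the constraints defining $\hat x$ are polyhedral. Hence there are $s_i\in\partial h_i(\hat x_i)$ and $\lambda\in\mathbb R$ with

$$\theta_i:=\nabla_if(\hat x)+s_i=\lambda+\frac{z_i}{\eta\pi_i}. \tag{3}$$

If $z_i>0$, then $s_i\le\operatorname{Lip}(h_i)$, so $\lambda<\theta_i\le M$. If $z_i<0$, then similarly $-M\le\theta_i<\lambda$. Both signs occur, so $|\lambda|\le M$ and $|\theta_i|\le M$ for all $i$. Put $\phi_i(v)=g_iv+h_i(x_i+v)$ and $t_i=\theta_i+\epsilon_i$. Then $t_i\in\partial\phi_i(-z_i)$ and $|t_i|\le3M$.

**First comparison.** Define

$$w_j(t)=\arg\min_v\ \{tv+v^2/\alpha+\phi_j(-v)\}.$$

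This function is nonincreasing and $\frac\alpha2$-Lipschitz, and $|w_j(t)|\le\frac\alpha2(|t|+M)$. Let $\zeta=\xi^k_i-\xi^k_j$, so that $\mathbb E_k\zeta^2\le2\sigma^2$. Lemma 5 with $\phi=\phi_i$ and $\psi(v)=\zeta v+v^2/\alpha+\phi_j(-v)$ gives

$$z_iu_{ij}\le z_iw_j(t_i+\zeta)+\tfrac{\alpha^2}{16}(4M+|\zeta|)^2 .$$

Replacing $t_i$ by $\theta_i$ costs at most $\frac\alpha2|z_i\epsilon_i|$. Replacing $\theta_i$ by $\lambda$ then cannot decrease the right side, because $\theta_i-\lambda$ has the sign of $z_i$. Thus

$$z_i\,\mathbb E_ku_{ij}\le z_iW_j+\tfrac\alpha2|z_i\epsilon_i|+B\alpha^2,\qquad W_j:=\mathbb E_k\,w_j(\lambda+\zeta). \tag{4}$$

By (N), $W_j$ does not depend on $i$.

**Second comparison.** The number $-w_j(\lambda+\zeta)$ minimizes $\phi_j(v)-(\lambda+\zeta)v+v^2/\alpha$. Apply Lemma 5 with $\phi=\phi_j$, for which $w=\frac\alpha2(\lambda+\zeta-t_j)$. Using (3) and $\mathbb E_k\zeta=0$, we get

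$$-z_jW_j\le-\frac{\alpha z_j^2}{2\eta\pi_j}+\tfrac\alpha2|z_j\epsilon_j|+B\alpha^2. \tag{5}$$

**Cancellation.** By (P),

$$\mathbb E_k\langle z,d\rangle_\pi=\sum_j\pi_j\sum_{i\ne j}z_i\,\mathbb E_ku_{ij}.$$

Insert (4), use $\sum_{i\ne j}z_i=-z_j$, and then insert (5). This gives

$$\mathbb E_k\langle z,d\rangle_\pi\le-\frac\alpha{2\eta}\|z\|^2+\frac{\alpha\bar\pi L}2\|z\|^2+b\bar\pi B\alpha^2,$$

which is (2) by the choice of $\eta$.

**Descent.** Since $|u_{ij}|\le\frac\alpha2(2M+|\zeta|)$, we have

$$\mathbb E_k\|d\|_\pi^2=\sum_j\pi_j\sum_{i\ne j}\mathbb E_ku_{ij}^2\le b\bar\pi B\alpha^2.$$

Taking $y=\hat x$ in the definition of $V(x^{k+1})$ and using (2) gives

$$\mathbb E_kV(x^{k+1})\le V(x)-\frac{\alpha\|z\|^2}{4\eta^2}+C\alpha^2.$$

Let $x^*$ be optimal. By (3) and convexity, $\Delta(\hat x)\le\eta^{-1}\langle z,\hat x-x^*\rangle_\pi$. Also $F(x)-F(\hat x)\le M\sqrt b\,\|z\|$. Adding these bounds gives

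$$\Delta(x)\le D\|z\|/\eta. \tag{6}$$

Therefore

$$\mathbb E_kV(x^{k+1})\le V(x^k)-\frac{\alpha_k}{4D^2}\Delta(x^k)^2+C\alpha_k^2. \tag{7}$$

Let $v_k=\mathbb EV(x^k)$, and note that

$$\frac{\alpha_k\Delta^2}{4D^2}\ge\frac{2\Delta}{k+1}-\frac{4D^2}{\alpha_k(k+1)^2}.$$

Insert this in (7), multiply by $k+1$, and use $V\le\Delta$ and $\beta=2/3$:

$$(k+1)v_{k+1}\le kv_k-\mathbb E\Delta(x^k)+\Big(\frac{4D^2}{\alpha_0}+C\alpha_0^2\Big)(k+1)^{-1/3}.$$

Summing over $k<K$ and using convexity of $F$ proves the theorem. ∎

## B Proof of Theorem 1

**Lemma 6.** *Let $V_k\ge0$ be adapted, with $|V_{k+1}-V_k|\le c_1\alpha_k$ for a constant $c_1$. Suppose that for each $\epsilon>0$ there is a constant $c_2>0$ such that, almost surely for all large $k$,*
$$V_k\ge\epsilon\ \Longrightarrow\ \mathbb E_kV_{k+1}\le V_k-c_2\alpha_k.$$
*Then $V_k\to0$ almost surely.*

*Proof.* Let $N_k$ be the martingale part of $V_k$, and put $Z_{k,n}=N_n-N_k-\frac{c_2}2\sum_{l=k}^{n-1}\alpha_l$. With $\theta=c_2/(c_1^2\alpha_k)$, Hoeffding's lemma shows that $(e^{\theta Z_{k,n}})_{n\ge k}$ is a supermartingale. Hence $\Pr[\sup_nZ_{k,n}\ge\epsilon]\le e^{-\theta\epsilon}$, which is summable in $k$.

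So almost surely, for all large $k$ and all $n>k$ with $V_k,\dots,V_{n-1}\ge\epsilon$,

$$V_n\le V_k+\epsilon-\frac{c_2}2\sum_{l=k}^{n-1}\alpha_l.$$

Since $\sum\alpha_l=\infty$ and $\alpha_l\to0$, every late excursion above $\epsilon$ ends, and $\limsup V_n\le2\epsilon$. ∎

### B.1 Sufficiency

Inequality (7) holds for every $\beta$. The noise is bounded and $V$ is Lipschitz on $X$, so (7), the bound $V\le\Delta$ and Lemma 6 give $V(x^k)\to0$. Since $V\ge\|z\|_\pi^2/(2\eta)$, inequality (6) gives $\Delta(x^k)\to0$.

### B.2 Necessity

After relabeling coordinates, we will choose a set $I\subseteq\{3,4\}$ and costs $\delta_i>0$, and minimize

$$f(x)=\tfrac12(x_1-\tfrac12)^2+\tfrac12(x_2-\tfrac12)^2+\sum_{i\in I}\delta_ix_i$$

subject to $\sum_i x_i=1$. The function $h_i$ is the indicator of $[0,\infty)$ for $i\in\{1,2\}\cup I$, and of $\{0\}$ otherwise. The unique minimizer is $x^*=(\frac12,\frac12,0,\dots,0)$. We must show that the event $\Omega=\{x^k\to x^*\}$ has probability zero.

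If some pair has probability zero, call it $\{1,2\}$ and take $I=\emptyset$. The iterate then never moves. From now on, all $p_{ij}$ are positive. Put

$$\ell(x)=\frac{x_1}{p_{13}}-\frac{x_2}{p_{23}},\qquad J_k=\frac{2}{\alpha_k}\big(\ell(x^{k+1})-\ell(x^k)\big).$$

It suffices to show that, for one choice of sign,

$$\liminf_{n\to\infty}\ \pm\frac1n\sum_{k<n}\mathbb E_kJ_k>0\quad\text{almost surely on }\Omega. \tag{8}$$

Indeed, the $J_k$ are bounded, so the martingale strong law gives (8) with $J_k$ in place of $\mathbb E_kJ_k$. The step sizes decrease and have infinite sum, so summation by parts gives $\sum_k\alpha_kJ_k=\pm\infty$. This contradicts the boundedness of $\ell$ on $X$.

Below, all $o(1)$ terms are on $\Omega$. On that event, $\nabla_1f$ and $\nabla_2f$ tend to zero, and eventually no possible update reaches the bounds on $x_1,x_2$. In particular, the pair $\{1,2\}$ contributes $o(1)$ to $\mathbb E_kJ_k$.

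**Case 1: (N) fails.** For $b\ge3$, any ordered pair can be turned into any other by changing one entry at a time. So, after relabeling and negating if necessary, $\zeta_1=\xi_1-\xi_3$ and $\zeta_2=\xi_2-\xi_3$ have different laws. Let $H>0$ be the largest value taken by either. Take $I=\{3\}$ and $\delta_3=\delta=H-\epsilon$, with $\epsilon\in(0,H)$ to be chosen.

Let $Q_k=2x_3^k/\alpha_k$. Let $Y_k=\zeta_j^k-\delta$ if the pair drawn is $\{j,3\}$ with $j\in\{1,2\}$, and let $Y_k=0$ otherwise. The $Y_k$ are i.i.d. and bounded, with negative mean. Since $x_3^k\to0$ and $1/\alpha_{k+1}-1/\alpha_k$ is bounded,

$$Q_{k+1}=(Q_k+Y_k)_++o(1),\qquad \mathbb E_kJ_k=\Psi(Q_k)+o(1), \tag{9}$$

where

$$\Psi(q)=\sum_t\nu(t)\,(q+t-\delta)_+,\qquad \nu(t)=\Pr[\zeta_2=t]-\Pr[\zeta_1=t].$$

*Averaging.* Extend $(Y_k)$ to negative times. For small $|s|$, put

$$Q_k^s=\sup_{n\ge0}\sum_{l=1}^n(Y_{k-l}+s).$$

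This process is stationary, ergodic and integrable, and it solves $q_{k+1}=(q_k+Y_k+s)_+$. Solutions of this recursion are ordered, and each one hits zero. So every solution eventually equals $Q_k^s$.

Fix a small $s>0$. Once the first error in (9) is below $s$, the sequence $Q_k-s$ is a subsolution for the parameter $s$, and $Q_k+s$ is a supersolution for the parameter $-s$. Hence eventually

$$Q_k^{-s}-s\le Q_k\le Q_k^s+s.$$

The same bounds hold for $Q_k^0$. By the ergodic theorem,

$$\limsup_n\frac1n\sum_{k<n}|Q_k-Q_k^0|\le\mathbb EQ_0^s-\mathbb EQ_0^{-s}+2s.$$

The function $s\mapsto\mathbb EQ_0^s$ is finite and convex near zero, so the right side tends to zero with $s$. Write $Q=Q_0^0$. Since $\Psi$ is Lipschitz, the averages of $\mathbb E_kJ_k$ converge to

$$\mathbb E\Psi(Q)=\sum_t\nu(t)\,T(\delta-t),\qquad T(y):=\mathbb E(Q-y)_+ . \tag{10}$$

*The limit is nonzero for small $\epsilon$.* The variable $Q$ is the maximum of a random walk whose steps are at most $\epsilon$. The step $\epsilon$ has positive probability, so $Q$ is unbounded and $T>0$ everywhere. For $a>0$ and $y\ge-\epsilon$,

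$$\Pr[Q>y+a]\le\Pr[Q>y]\,\Pr[Q>a-\epsilon].$$

For $y\ge0$ this is the strong Markov property at the first passage above $y$. For $y<0$ it holds because $\Pr[Q>y]=1$.

Let $t^*$ be the largest $t$ with $\nu(t)\ne0$. Then $\delta-t^*\ge-\epsilon$, and integrating over $y\ge\delta-t^*$ gives

$$T(\delta-t)\le T(\delta-t^*)\,\Pr[Q>t^*-t-\epsilon]\qquad(t<t^*).$$

Moreover $Q\le\sup_n(S_n+n\epsilon)$, where $S_n$ is the walk for $\epsilon=0$. That walk is nonpositive and has negative drift, so $Q\to0$ almost surely as $\epsilon\downarrow0$. For small $\epsilon$, the term $t^*$ therefore dominates the finite sum (10). This proves (8).

**Case 2: (N) holds and (P) fails.** Suppose that $p_{ij}p_{lm}=p_{im}p_{lj}$ for all distinct $i,j,l,m$. Then $\pi_i=(p_{ij}p_{il}/p_{jl})^{1/2}$ does not depend on $j,l$, and $\pi_i\pi_j=p_{ij}$, so (P) would hold. After relabeling we may therefore assume

$$\chi:=\frac{p_{14}}{p_{13}}-\frac{p_{24}}{p_{23}}\ne0 .$$

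Let $\zeta$ have the common law in (N). It is centered and not identically zero, so its largest value $H$ is positive. Take $I=\{3,4\}$, $\delta_3=2H/3$ and $\delta_4=4H/3$, and let $Q_k'=2x_4^k/\alpha_k$.

By (N), the contributions of $\{1,3\}$ and $\{2,3\}$ to $\mathbb E_kJ_k$ cancel up to $o(1)$. The pairs $\{1,4\}$ and $\{2,4\}$ leave

$$\chi^{-1}\mathbb E_kJ_k=\mathbb E_\zeta\min(Q_k',\delta_4-\zeta)+o(1)\ \ge\ \min(Q_k',H/3)+o(1).$$

Consider the event that iteration $k-2$ draws $\{1,3\}$ with $\xi_1-\xi_3=H$, and iteration $k-1$ draws $\{3,4\}$ with $\xi_3-\xi_4=H$. The first update gives $2x_3^{k-1}/\alpha_{k-2}\ge H/3-o(1)$. The second moves $\min(x_3^{k-1},\alpha_{k-1}H/6)$ to coordinate 4. Hence $Q_k'\ge H/3-o(1)$ on this event.

By the ergodic theorem, these events occur with positive limiting frequency. This proves (8). ∎

## C Proof of Theorem 3

Let $p=\binom b2^{-1}$.

**Upper bound.** Fix $\gamma>0$, and take $k$ so large that $\alpha=\alpha_k$ satisfies $\alpha L\le1$ and $\alpha\gamma\le1$. With $x=x^k$ and $g=\nabla f(x)$, let

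$$\Phi_{ij}(v)=(g_i-g_j)v+\frac{v^2}\alpha+h_i(x_i+v)-h_i(x_i)+h_j(x_j-v)-h_j(x_j).$$

If $\{i,j\}$ is drawn, smoothness gives $F(x^{k+1})-F(x)\le\Phi_{ij}(u_{ij})$. With $\zeta=\xi_i^k-\xi_j^k$, the point $u_{ij}$ minimizes the strongly convex function $\Phi_{ij}(v)+\zeta v$. So for every $v$,

$$\Phi_{ij}(u_{ij})\le\Phi_{ij}(v)+\zeta(v-u_{ij})-\frac{(v-u_{ij})^2}\alpha\le\Phi_{ij}(v)+\frac{\alpha\zeta^2}4 .$$

Let $x^*$ be optimal and $d=\alpha\gamma(x^*-x)$. Choose $v_{ij}=2d_i|d_j|/\|d\|_1$ when $d_i>0>d_j$, and zero on the remaining pairs. These moves add up to $d$ without cancellation, so convexity gives

$$\sum_{\{i,j\}}\Phi_{ij}(v_{ij})\le\langle g,d\rangle+h(x+d)-h(x)+\frac{\|d\|^2}{2\alpha}\le-\alpha\gamma\Delta(x)+\frac{\alpha\gamma^2R^2}2 .$$

Since $\sum_{i<j}(\xi_i-\xi_j)^2\le b\|\xi\|^2$,

$$\mathbb E_k\Delta(x^{k+1})\le\Delta(x^k)-p\alpha_k\gamma\Big(\Delta(x^k)-\frac{\gamma R^2}2-\frac{b\sigma^2}{4\gamma}\Big).$$

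As $\sum\alpha_k=\infty$, it follows that $\limsup\mathbb E\Delta(x^k)\le\gamma R^2/2+b\sigma^2/(4\gamma)$. The infimum over $\gamma$ is $\sigma R\sqrt{b/2}$.

**Lower bound.** Let $\delta=\sigma\sqrt{b-1}/18$ and $f(x)=\delta\big(x_2+9\sum_{i\ge3}x_i\big)$, which is minimized at $e_1$. Only the first coordinate is noisy:

$$\xi_1=18\delta\ \text{ with probability }\tfrac1b,\qquad \xi_1=-\frac{18\delta}{b-1}\ \text{ otherwise}.$$

This noise is centered and has variance $\sigma^2$. Write $a=\alpha_k\delta/2$, and $m_i=\min(x_i,8a)$ for $i\ge3$. The pairs act as follows.

- The pair $\{2,i\}$ moves $m_i$ from $i$ to $2$.
- With probability $1/b$, the pair $\{1,i\}$ moves $\min(x_1,9a)$ from $1$ to $i$. Otherwise it moves mass from $i$ to $1$. The expected amount moved in this second direction is at most $\min\big(x_i,(9+9/b)a\big)\le\frac32m_i$.
- A pair within $\{3,\dots,b\}$ moves nothing.
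- If $x_1\ge17a$, the pair $\{1,2\}$ changes $x_1$ by at most $a(1-\xi_1/\delta)$, which has mean $a$.

When $x_i\ge8a$, the drift of $x_i$ is at most $p(9a/b-8a)\le-5pa$. By Lemma 6, $x_i^k\to0$ almost surely for every $i\ge3$.

Now let $V_k=x_1^k+\frac35\sum_{i\ge3}x_i^k$. When $x_1^k\ge17a$,

$$\mathbb E_kV_{k+1}-V_k\le p\Big[a+\sum_{i\ge3}\Big(-\frac25\cdot\frac{9a}b+\frac25\cdot\frac32m_i-\frac35m_i\Big)\Big]=pa\Big(1-\frac{18(b-2)}{5b}\Big)\le-\frac{pa}5 .$$

For each $\epsilon>0$ and all large $k$, the inequality $V_k\ge\epsilon$ implies $x_1^k\ge\epsilon/2\ge17a$. Lemma 6 gives $V_k\to0$. Hence $x^k\to e_2$ and $\Delta(x^k)\to\delta$. The example in Section 1 is the case $b=3$, $\delta=1$. ∎

## D Proof of Theorem 4

Put $\kappa=\mu r^2/(4R^2)\le1$. Let $I_k$ indicate that no rejection occurs before iteration $k$. Fix $x=x^k$, and write $\rho=\rho(x)$ and $y=y^k$.

**The excess contracts.** The set $\mathcal C_\varepsilon$ contains the ball of radius $r/2$ about $x^0$, and $\rho$ is normal to $\mathcal C_\varepsilon$ at $x-\rho$. Hence $\langle\rho,x-x^0\rangle\ge\frac r2\|\rho\|$. Since $x-x^0\in\ker A$ has norm at most $R$, the projection of $\rho$ onto $\ker A$ has norm at least $\frac r{2R}\|\rho\|$. Therefore

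$$\mathbb E_k\|P_{ij}\rho\|^2=\rho^\top\bar P\rho\ge\kappa\|\rho\|^2. \tag{11}$$

Comparing $y$ with the point $x-\rho\in\mathcal C_\varepsilon$ and using orthogonality gives

$$\|\rho(y)\|^2\le\|(\rho-P_{ij}\rho)-\alpha P_{ij}\tilde g\|^2\le\|\rho\|^2-\|P_{ij}\rho\|^2+\alpha^2M^2. \tag{12}$$

**Rejections are rare.** Let $Z(x)=\exp\big(\kappa\|\rho(x)\|^2/(2\alpha^2M^2)\big)\ge1$. For $U\in[0,1]$ we have $Z^{1-U}\le(1-U)Z+U$. Take $U=\|P_{ij}\rho\|^2/\|\rho\|^2$, or $U=1$ if $\rho=0$. Then (11) and (12) give

$$\mathbb E_kZ(y)\le e^{\kappa/2}\big((1-\kappa)Z(x)+\kappa\big).$$

Since $Z(x^0)=1$ and $e^{\kappa/2}(2-\kappa)\le2$, induction gives $\mathbb E[I_kZ(y^k)]\le2$ for all $k$.

By convexity, every point within distance $\varepsilon r$ of $\mathcal C_\varepsilon$ lies in $\mathcal C$. So a rejection at iteration $k$ requires

$$Z(y^k)>\exp\Big(\frac{\kappa\varepsilon^2r^2}{2\alpha^2M^2}\Big)=2K^2 .$$

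By Markov's inequality and a union bound, the probability of any rejection is at most $1/K$.

**Optimization error.** Let $x^*$ be optimal. At each iterate, $F$ has a subgradient of norm at most $M$, so $\Delta(x^k)\le MR$. The point $x^\varepsilon=(1-\varepsilon)x^*+\varepsilon x^0$ lies in $X\cap\mathcal C_\varepsilon$. It satisfies $\Delta(x^\varepsilon)\le\varepsilon MR$ and $\langle\rho,x-x^\varepsilon\rangle\ge0$.

On $\ker A$, use the norm $\|d\|_*^2=d^\top\bar P^+d\le\|d\|^2/\mu$. Since $\mathbb E_k(y-x)=-\bar P(\alpha\mathbb E_k\tilde g+\rho)$,

$$\mathbb E_k\|y-x^\varepsilon\|_*^2\le\|x-x^\varepsilon\|_*^2-2\alpha\big(F(x)-F(x^\varepsilon)\big)+\frac2\mu\big(\alpha^2M^2+\mathbb E_k\|P_{ij}\rho\|^2\big).$$

Telescoping (12) gives $\sum_{k<K}I_k\|P_{i_kj_k}\rho(x^k)\|^2\le K\alpha^2M^2$. Multiply the last display by $I_k$, take expectations and sum over $k$:

$$2\alpha\sum_{k<K}\mathbb E\big[I_k\big(F(x^k)-F(x^\varepsilon)\big)\big]\le\frac{R^2+4K\alpha^2M^2}\mu .$$

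Adding the cost of the margin and of the rejection event gives

$$\mathbb E\Delta(\bar x^K)\le\frac{R^2}{2\mu\alpha K}+\frac{2\alpha M^2}\mu+\varepsilon MR+\frac{MR}K .$$

For the stated $\alpha$ and $\varepsilon$, the first three terms add up to $\frac{2MR}\mu\sqrt{\Lambda/K}$. ∎
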